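\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short proof of practical stability and minimum dwell time for an event-triggered controller of $2\times2$ semilinear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Strecker, Cantoni and Aamo. For any fixed threshold, their event-triggered boundary controller brings the state in finite time into a ball of radius proportional to the threshold, and the time between updates has a positive lower bound. The assumptions are the original ones: globally Lipschitz nonlinearities that vanish at the origin, measurable speeds bounded above and away from zero, and bounded initial data. In characteristic coordinates, a shift in time becomes a translation of one fixed coefficient function. The dwell time then follows from Gronwall's inequality and the continuity of translation in $L^1$.
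\end{abstract}

\section{Introduction}

This note concerns the boundary control system
\begin{align}
u_t&=-\lambda^u(x)\,u_x+f^u(w,x), \label{eq:u}\\
v_t&=\phantom{-}\lambda^v(x)\,v_x+f^v(w,x), \label{eq:v}\\
u(0,t)&=g(v(0,t),t), \label{eq:ubc}\\
v(1,t)&=U(t), \label{eq:vbc}\\
w(\cdot,0)&=w_0, \label{eq:ic}
\end{align}
with state $w=(u,v)$ on the strip $0\le x\le1$, $t\ge0$, and input $U$. For applications of such equations to pipes, channels and traffic, see \cite{bastin}.

Strecker and Aamo \cite{sa} stabilize \eqref{eq:u}--\eqref{eq:ic} in finite time. They predict the value that the present input will produce at $x=0$, and choose the input that makes this value zero. Strecker, Cantoni and Aamo \cite{sca} instead hold the input until the predicted value leaves $[-\varepsilon,\varepsilon]$. Their main result \cite[Theorem~7]{sca} bounds the state by a multiple of $\varepsilon$ after a finite time, and bounds the time between updates from below. Dwell times for other triggering rules are known for linear $2\times2$ systems \cite{espitia,somathilake} and for classes of linear evolution equations in Hilbert space \cite{wakaiki,baloul}. Those results do not cover the semilinear theorem, and the only earlier proof of it known to us is the one in \cite{sca}.\footnote{All comparisons and numbers refer to the preprint of March 2022. We have not examined any later version.}

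The difficulty lies in the dwell time. The predicted value must be shown to vary slowly, although the state may be discontinuous. In \cite{sca}, two characteristic lines of $v$ are compared at points joined by a characteristic line of $u$. This is done with the characteristic flow, two moving cut points, a splitting into three integrals, and a separate estimate for the dependence of the prediction on $u$.

We keep the idea of that comparison and replace those four devices by one integral inequality (Lemma~\ref{lem:key}). In characteristic coordinates, the points to be compared have the same abscissa. After the source terms are extended by zero, the two lines also have the same endpoints, so their equations can simply be subtracted. The resulting proof has two further advantages. It does not need $u$ to vary continuously in the supremum norm, a property which is used in \cite[(39)--(42)]{sca} and can fail for bounded data (Remark~\ref{rem:sup}). It also uses no lemma from \cite{sa} or \cite{sca}, since the required bounds take a paragraph each in the same coordinates. As in the proof in \cite{sca}, the first input is computed by the feedback law. Remark~\ref{rem:init} treats an arbitrary first input.

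The tools are classical. Characteristic coordinates go back to d'Alembert, and regularity along and across characteristics of semilinear systems is studied in \cite{rauch}. Lemma~\ref{lem:wp} is the weighted-norm contraction of Bielecki \cite{bielecki}, as used for broad solutions in \cite{bressan,coron}. Lemma~\ref{lem:side} exchanges the roles of $x$ and $t$, as in \cite{lirao,sa,sca}. Moving a shift from the state onto a fixed function has a linear counterpart in \cite[Lemma~3.5]{wakaiki}.

Section~\ref{sec:prelim} sets up the coordinates, the bounds and the predictor. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:examples}, which is not needed for the proof, examines the dwell time in two examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}\label{sec:assumptions}

Write $|\cdot|$ for the maximum norm on $\R^2$. We make the assumptions of \cite{sca}.
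\begin{itemize}
\item The speeds $\lambda^u,\lambda^v$ are measurable and lie between two positive constants.
\item The functions $f^u,f^v,g$ are measurable in their last argument. They are $L$-Lipschitz in their first argument, for some $L\ge1$, and vanish when it is zero.
\item The initial state satisfies $w_0\in L^\infty([0,1],\R^2)$.
\end{itemize}
We fix Borel representatives for which these conditions and $|w_0|\le\|w_0\|_\infty$ hold everywhere.

Besides the contraction principle and the existence and uniqueness theorem for Lipschitz ODEs with measurable coefficients, two textbook facts are used. The first is Gronwall's inequality: if $d\ge0$ is bounded and measurable, $\kappa\ge0$ is integrable, and $d(r)\le A+\int_{r_0}^r\kappa d$ on $[r_0,r_1]$, then $d\le A\exp\int_{r_0}^{r_1}\kappa$. The second is that $\|\varphi(\cdot+h)-\varphi\|_{L^1}\to0$ as $h\to0$ for every $\varphi\in L^1(\R)$.

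\subsection{Characteristic coordinates and determinate sets}

With the travel times
\[
\tau^u(x)=\int_0^x\frac{d\xi}{\lambda^u(\xi)},\qquad
\tau^v(x)=\int_x^1\frac{d\xi}{\lambda^v(\xi)},
\]
put
\[
p=t-\tau^u(x),\qquad q=t-\tau^v(x),\qquad s=q-p.
\]
Then $s$ depends only on $x$, and $s'=1/\lambda^u+1/\lambda^v$. It is an increasing bi-Lipschitz map of $[0,1]$ onto the interval
\[
J=[-\tau^v(0),\tau^u(1)],\quad\text{of length }\ \ell=\tau^v(0)+\tau^u(1).
\]
Hence $(p,q)$ are coordinates on the strip. Sets such as $\{q<T\}$ are always subsets of the strip.

The characteristic lines of $u$, or \emph{$u$-lines}, are $p=\text{const}$. The \emph{$v$-lines} are $q=\text{const}$. With $\alpha=\lambda^u/(\lambda^u+\lambda^v)\in(0,1)$,
\begin{equation}\label{eq:dt}
\begin{aligned}
dt&=(1-\alpha)\,dq &&\text{on $u$-lines},\\
dt&=\alpha\,dp &&\text{on $v$-lines}.
\end{aligned}
\end{equation}
In particular, $|dt|\le|ds|$ on both.

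A \emph{(broad) solution} is a locally bounded Borel function $w$ that satisfies, at every point $P$ of the strip,
\begin{equation}\label{eq:broad}
\begin{aligned}
u(P)&=u_{\rm in}+\int f^u(w,x)\,dt,\\
v(P)&=v_{\rm in}+\int f^v(w,x)\,dt.
\end{aligned}
\end{equation}
Each integral runs along the corresponding line, from its entry into the strip up to $P$. The entry values are given by \eqref{eq:ubc}--\eqref{eq:ic}, with the boundary conditions taking precedence at the corners.

\begin{lemma}\label{lem:wp}
Every locally bounded Borel input $U$ yields a unique solution. For $T\ge0$, its restriction to $\{q<T\}$ depends on $U$ only through $U|_{[0,T)}$. On $\{q<0\}$,
\[
|w|\le c_1\|w_0\|_\infty,\qquad c_1=2Le^{4L^2\tau^v(0)}.
\]
\end{lemma}

\begin{proof}
Going back in time along either line does not increase $q$, and $q=t$ at $x=1$. Thus \eqref{eq:broad} on the bounded set $\{q<T\}$ involves only points of that set and $U|_{[0,T)}$. Give the bounded Borel functions on this set the complete norm $\|w\|_\mu=\sup e^{-\mu t}|w|$, with $\mu=4L^2$. Let $\Phi(w)$ be the right-hand side of \eqref{eq:broad}, where the new $v$ is computed first and is used in \eqref{eq:ubc}. Each integral is $(L/\mu)$-Lipschitz in $w$, so $\Phi$ has Lipschitz constant at most $(L+L^2)/\mu\le1/2$. Its fixed points for different $T$ agree by uniqueness and define the solution. For $T=0$ we have $t<\tau^v(0)$ and $\|w\|_\mu\le2\|\Phi(0)\|_\mu\le2L\|w_0\|_\infty$.
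\end{proof}

\subsection{Sufficient condition for convergence}

The $v$-line that leaves $x=1$ with the value $U(t)$ arrives at $x=0$ with the value
\[
y(t)=v(0,t+\tau^v(0)),\qquad t\ge0.
\]
A bound on $y$ gives a bound on the whole state. Fix $\varepsilon>0$ and set
\begin{equation}\label{eq:M}
c_2=Le^{L\ell},\qquad M=c_2\max\{\varepsilon,\,c_1\|w_0\|_\infty\}.
\end{equation}

\begin{lemma}\label{lem:side}
Let $T\ge0$. If $|y|\le\varepsilon$ on $[0,T]$, then
\begin{align}
|w|&\le M &&\text{on }\{q\le T\}, \label{eq:apriori}\\
|w|&\le c_2\varepsilon &&\text{on }\{q\le T,\ p\ge\tau^v(0)\}. \label{eq:ultimate}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be either set, and write the claimed bound as $c_2A$. At the points of $S$ with $x=0$ we have $|v|\le A$, by the hypothesis and Lemma~\ref{lem:wp}, and hence $|u|\le LA$.

From any point of $S$, follow both lines towards smaller $x$. They stay in $S$, because $q$ does not increase and $p$ does not decrease. They end at $x=0$, except that in the first set the $u$-line may end at $t=0$, where also $|u|\le LA$. Since $|dt|\le|ds|$, the bounded nondecreasing function $m(r)=\sup_{S\cap\{s\le r\}}|w|$ satisfies
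\[
m(r)\le LA+L\int_{\min J}^r m,\qquad r\in J.
\]
Gronwall's inequality gives $m\le c_2A$.
\end{proof}

\subsection{Predictive control design}

We recall the predictor of \cite{sa,sca}. Put $\bar u(x,t)=u(x,t+\tau^v(x))$. Restarted at a time $T$, Lemma~\ref{lem:wp} shows that $w(\cdot,T)$ alone determines $w$ on the determinate set $\{t\ge T,\ q<T\}$. By continuity of $u$ along $u$-lines, it also determines $\bar u(x,T)$ for $0<x<1$. The ODE
\begin{equation}\label{eq:ode}
\phi'(x)=-\frac{f^v((\bar u(x,t),\phi(x)),x)}{\lambda^v(x)},\qquad 0<x<1,
\end{equation}
is therefore known to the controller at time $t$. It has exactly one absolutely continuous solution with a prescribed value at either end. Let $\bar v^*(\cdot,t)$ be the solution with $\phi(0)=0$. For a stored input $\bar U$, let $\bar v^\circ(\cdot,t)$ be the solution with $\phi(1)=\bar U$.

By \eqref{eq:broad}, the function $\phi(x)=v(x,t+\tau^v(x))$ solves \eqref{eq:ode}, with $\phi(1)=U(t)$ and $\phi(0)=y(t)$. Uniqueness gives
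\begin{align}
U(t)=\bar v^*(1,t)\ &\Longrightarrow\ y(t)=0, \label{eq:reset}\\
U(t)=\bar U\ &\Longrightarrow\ y(t)=\bar v^\circ(0,t). \label{eq:predict}
\end{align}

\section{Event-triggered control}\label{sec:main}

The controller of \cite[Algorithm~1]{sca} starts at $t_0=0$ and sets
\begin{align}
U(t)&=\bar U=\bar v^*(1,t_k),\qquad t_k\le t<t_{k+1}, \label{eq:hold}\\
t_{k+1}&=\inf\{t>t_k:\ |\bar v^\circ(0,t)|>\varepsilon\}. \label{eq:trigger}
\end{align}
As usual, the infimum is taken along the trajectory with the input held at $\bar U$. If the set is empty, then $t_{k+1}=\infty$ and there are no further updates.

\begin{theorem}[{\cite[Theorem~7]{sca}}]\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, and for every $\varepsilon>0$, the closed loop \eqref{eq:u}--\eqref{eq:ic}, \eqref{eq:hold}--\eqref{eq:trigger} has a unique solution for all $t\ge0$. It satisfies
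\begin{align*}
|v(0,t)|&\le\varepsilon &&\text{for }t\ge\tau^v(0),\\
\|w(\cdot,t)\|_\infty&\le c_2\varepsilon &&\text{for }t\ge\tau^v(0)+\tau^u(1).
\end{align*}
There is $\Delta>0$, depending only on $\varepsilon$, $\|w_0\|_\infty$ and the model data, such that $t_{k+1}-t_k\ge\Delta$ for every update time $t_k$.
\end{theorem}

The proof rests on one estimate for $y$. Define
\[
G(z,s(x))=\alpha(x)f^v(z,x),\qquad G(z,s)=0\ \text{ for }s\notin J.
\]
This function is $L$-Lipschitz in $z\in\R^2$. For $R,h>0$, let
\begin{align*}
\omega_R(h)&=\int_\R\,\sup_{|z|\le R}|G(z,s+h)-G(z,s)|\,ds,\\
\rho_R(h)&=e^{L\ell}\big(LRh+\omega_R(h)\big).
\end{align*}
The supremum may be taken over rational $z$, so it is measurable. If $z_1,\dots,z_n$ is an $\eta$-net of the square $|z|\le R$, then
\[
\omega_R(h)\le2L\ell\eta+\sum_{i=1}^n\|G(z_i,\cdot+h)-G(z_i,\cdot)\|_{L^1}.
\]
Letting $h\to0$ and then $\eta\to0$ shows that
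\begin{equation}\label{eq:limit}
\rho_R(h)\to0\quad\text{as }h\to0.
\end{equation}

\begin{lemma}\label{lem:key}
Let $0\le a<b$. If $U(a)=U(b)$ and $|w|\le R$ on $\{a\le q\le b\}$, then $|y(b)-y(a)|\le\rho_R(b-a)$.
\end{lemma}

\begin{figure}[t]\centering
\begin{tikzpicture}[font=\small,>=stealth]
\fill[black!12] (0,0)--(4.2,0)--(5.6,1.4)--(1.4,1.4)--cycle;
\draw (0,0)--(1.4,1.4) node[midway,right]{$x=1$};
\draw (4.2,0)--(5.6,1.4) node[midway,left]{$x=0$};
\draw[dashed] (0,0)--(0,1.4) (5.6,0)--(5.6,1.4);
\draw[thick,->] (0,0) node[left]{$U(a)$}--(5.6,0) node[right]{$y(a)$};
\draw[thick,->] (0,1.4) node[left]{$U(b)$}--(5.6,1.4) node[right]{$y(b)$};
\draw[->] (2.8,0)--(2.8,1.4) node[midway,right]{$u$};
\node[below] at (0,0){$p_0$};
\node[below] at (5.6,0){$p_1$};
\node[below] at (2.8,0){$q=a$};
\node[above] at (2.8,1.4){$q=b$};
\end{tikzpicture}
\caption{The set $\{a\le q\le b\}$ (shaded) in the $(p,q)$-plane. In the rest of the rectangle, $u$ and $v$ are transported without sources.}
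\label{fig:rectangle}
\end{figure}

\begin{proof}
Put $h=b-a$, and write $w[p,q]$ for the state in characteristic coordinates. The set $\{a\le q\le b\}$ is a parallelogram. Let $[p_0,p_1]\times[a,b]$ be the smallest coordinate rectangle containing it (Figure~\ref{fig:rectangle}). Extend each of $u$ and $v$ to the rectangle by continuing its end values as constants along its own lines. Then $|w|\le R$ still holds, and $v[p_1,q]=y(q)$. By \eqref{eq:dt} and \eqref{eq:broad}, throughout the rectangle,
\begin{gather}
|u[p,b]-u[p,a]|\le LRh, \label{eq:ushift}\\
v[p,q]=U(q)+\int_{p_0}^pG(w[r,q],\,q-r)\,dr. \label{eq:vint}
\end{gather}
Let $d(p)=|w[p,b]-w[p,a]|$. The integrands in \eqref{eq:vint} for $q=b$ and $q=a$ differ by at most
\[
L\,\mathbf 1_J(b-r)\,d(r)+\sup_{|z|\le R}|G(z,b-r)-G(z,a-r)|.
\]
Together with \eqref{eq:ushift}, this gives
\[
d(p)\le LRh+\omega_R(h)+L\int_{p_0}^p\mathbf 1_J(b-r)\,d(r)\,dr.
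\]
By Gronwall's inequality, $|y(b)-y(a)|\le d(p_1)\le\rho_R(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $M$ from \eqref{eq:M}, set
\begin{equation}\label{eq:Delta}
\Delta=\inf\{h>0:\ \rho_M(h)\ge\varepsilon\}.
\end{equation}
This number is positive by \eqref{eq:limit} and has the stated dependence.

Suppose that the input has been constructed on $[0,t_k)$ and that $|y|\le\varepsilon$ there. For $k=0$ this is vacuous. Update at $t_k$ and, provisionally, hold the new input forever. Then $y(t_k)=0$ by \eqref{eq:reset}, and the quantity tested in \eqref{eq:trigger} is $|y(t)|$ by \eqref{eq:predict}. Since $w$ is locally bounded, Lemma~\ref{lem:key} and \eqref{eq:limit} show that $y$ is continuous on $[t_k,\infty)$.

If $t_{k+1}=\infty$, then $|y|\le\varepsilon$ for all time and the construction ends. Otherwise $|y|\le\varepsilon$ on $[0,t_{k+1}]$ and $|y(t_{k+1})|=\varepsilon$. By \eqref{eq:apriori}, Lemma~\ref{lem:key} applies with $R=M$, so
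\[
\varepsilon=|y(t_{k+1})-y(t_k)|\le\rho_M(t_{k+1}-t_k).
\]
Hence $t_{k+1}-t_k\ge\Delta$. By Lemma~\ref{lem:wp}, changing the input from $t_{k+1}$ onwards does not alter $w$ on $\{q<t_{k+1}\}$. The induction therefore continues.

Each step is uniquely determined and the update times do not accumulate. We obtain a unique solution for all $t\ge0$, with $|y|\le\varepsilon$ throughout. This is the first bound. The second follows from \eqref{eq:ultimate}, because $T$ is arbitrary and $t\ge\tau^v(0)+\tau^u(1)$ implies $p\ge\tau^v(0)$.
\end{proof}

\begin{remark}[Initialization]\label{rem:init}
The algorithm in \cite{sca} leaves $U(0)$ unspecified, and the proof there treats $t_0$ as an update, as \eqref{eq:hold} does. Suppose instead that an arbitrary $U(0)$ is held until the time $t_1$ given by \eqref{eq:trigger}. Then $|y|\le\varepsilon$ on the possibly empty interval $[0,t_1)$, by \eqref{eq:predict} and continuity, and the induction starts at $k=1$. All conclusions remain true except the bound on $t_1-t_0$. That bound cannot hold for arbitrary $U(0)$, since the trigger may fire at once.
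\end{remark}

\begin{remark}[Discontinuous states]\label{rem:sup}
The main integral in \cite[(39)]{sca} is bounded by a multiple of $\|\bar u(\cdot,t)-\bar u(\cdot,t_k)\|_\infty$. This does not tend to zero as $t\to t_k$ if $\bar u$ carries a travelling jump. Estimate \eqref{eq:ushift} compares values on the same $u$-line and is unaffected by jumps. The displacement in $x$ appears only in the fixed function $G$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{An explicit dwell time}

Suppose that $f^v$ does not depend on $x$ and that the speeds have bounded variation, as for the plant simulated in \cite[Section~IV]{sca}. Then $G(z,s)=\beta(s)f^v(z)$, where $\beta(s(x))=\alpha(x)$ and $\beta=0$ outside $J$. Let $V<\infty$ be the total variation of $\beta$ on $\R$. Since $\|\beta(\cdot+h)-\beta\|_{L^1}\le Vh$, we have $\omega_M(h)\le LMVh$, and \eqref{eq:Delta} gives
\[
\Delta\ge\frac{e^{-L\ell}}{L(1+V)}\,\frac{\varepsilon}{M}.
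\]

\subsection{The translation term cannot be dropped}

Let $\lambda^u=\lambda^v=1$, $f^u=0$ and $g=0$. For an integer $n\ge1$, take
\[
f^v((u,v),x)=u\sin(4\pi nx),\quad w_0(x)=(\sin(2\pi nx),0).
\]
Then $L=1$, $\ell=2$ and $\|w_0\|_\infty=1$ for every $n$. For $0\le t\le1$,
\[
y(t)=U(t)+\int_{(1+t)/2}^1\sin(4\pi nx)\sin(4\pi nx-2\pi nt)\,dx.
\]
The integral equals $1/4$ at $t=0$, so the controller starts with $U=-1/4$. At $t=1/(2n)$ the integral is negative. Hence $t_1\le1/(2n)$ whenever $\varepsilon<1/4$.

Thus no positive dwell time can be computed from $\varepsilon$, $\|w_0\|_\infty$, the speeds and the Lipschitz constant alone. Any proof of Theorem~\ref{thm:main} must also use the way $f^v$ varies with $x$, which is the role of $\omega_M$.

\section{Conclusion}\label{sec:conclusion}

The theorem of \cite{sca} follows, under its original assumptions, from one contraction and two applications of Gronwall's inequality. The first application bounds the state in terms of the initial data and the values of $v$ at $x=0$. The second shows that these values change slowly while the input is held. No continuity of the initial state, or of the coefficients in $x$, is required.

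\end{document}
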